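# DECISION-SPACE QUERY COMPLEXITY OF GENERALIZED CONCAVE MULTIPLICATIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of a concave function plus $s$ products of pairs of concave functions, all differentiable and positive on a convex body in $\mathbb R^n$, $n\ge2$. Outcome-space methods evaluate these terms separately. We bound the number of queries needed when only the value and gradient of their sum are available, at feasible points. For randomized algorithms, reaching a fraction $\rho$ of the maximum takes $(1-\rho)^{-\Theta(n)}$ queries in the worst case, up to a factor $O(n)$, whether there is one product or arbitrarily many. For fixed $n$ and relative error $\varepsilon\to0$, the exponent of $1/\varepsilon$ lies between $(n-1)/2$ and $n/2$. If $n\ge s+2$ and the data are uniformly bounded, Lipschitz and bounded away from zero, it lies between $(n+s-2)/4$ and $(n+6s)/4$. Separate evaluation of the terms gives exponent at most $s/2$, so its advantage is exponential in $n$ already for one product. Only queries are counted.

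**Key words:** *generalized multiplicative programming, outcome space, query complexity, cutting plane method, approximation ratio*

**Mathematics Subject Classification:** *90C26, 90C60, 68Q17*

## 1 Introduction

Let $X\subset\mathbb R^n$, $n\ge 2$, be a convex body, that is, a compact convex set with nonempty interior. We study the problem

$$\max\ h(x)=\mathbf f_1(x)+\sum_{i=1}^s\mathbf f_{2i}(x)\mathbf f_{2i+1}(x)\quad\text{s.t.}\quad x\in X, \tag{$\mathrm{MP}_X$}$$

in which every $\mathbf f_j$ is positive on $X$, and concave and differentiable on a convex neighbourhood of $X$. We write $h^*$ for the optimal value and $x^*$ for an optimal solution.

The standard global methods for this problem use the individual terms of $h$. Benson [2] branches in $\mathbb R^s$, and Ashtiani and Ferreira [1] build outer approximations in $\mathbb R^{2s+1}$. Thang, Kim and Hung [13] reduce the outcome space to $\mathbb R^{s+1}$ by writing each product as the square of a concave geometric mean. They expect savings because $s+1$ is usually far smaller than $n$.

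This raises the question of whether the outcome space is necessary. A method that only evaluates $h$ and $\nabla h$ might conceivably exploit the same low-dimensional structure without being shown it. We call such a method a *decision-space algorithm*. Let $N_s(n,\rho)$ be the number of feasible queries that a randomized decision-space algorithm needs, in the worst case, to reach the value $\rho h^*$. We prove three pairs of bounds.

First, for every $s\ge1$ and $0<\rho<1$,

$$\tfrac13(1-\rho)^{-n/800}\le N_s(n,\rho)\le 9n(1-\rho)^{-16n}. \tag{1.1}$$

Thus the best approximation ratio with $N$ queries, $81n^2\le N\le2^n$, is of order $n/\ln N$, whatever the number of products. A deterministic algorithm attains ratio $8(n+1)$ with only $2n$ queries.

Second, for every $s\ge 1$ and $0<\varepsilon\le1/2$,

$$(28\varepsilon)^{-(n-1)/2}\le N_s(n,1-\varepsilon)\le C_n\,\varepsilon^{-n/2}\left(\ln\tfrac1\varepsilon\right)^{n/2+1}, \tag{1.2}$$

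where $C_n$ depends only on $n$. With separate access to the terms, one product requires only $O(n\varepsilon^{-1/2}\ln\frac1\varepsilon)$ queries (Remark 3.2). Hiding the terms therefore makes one product almost as hard as arbitrarily many.

Third, suppose that $X$ lies in the unit ball, and that all $\mathbf f_j$ are $\Lambda$-Lipschitz with values in $[1,\Lambda]$ on $X$. For $n\ge s+2$, $\Lambda\ge10s$ and $0<\varepsilon\le1/2$, the corresponding complexity satisfies

$$c\,\varepsilon^{-(n+s-2)/4}\le N_s^\Lambda(n,1-\varepsilon)\le C\,\varepsilon^{-(n+6s)/4}\left(\ln\tfrac1\varepsilon\right)^{n/2+2}, \tag{1.3}$$

where $c,C>0$ depend on $n,s,\Lambda$. Here the hidden structure can be partly exploited. When $s$ is small compared with $n$, it roughly halves the exponent, and it can do no more.

To our knowledge, this model has not been analysed for $(\mathrm{MP}_X)$. The classical lower bound $\varepsilon^{-n/2}$ of Nemirovski and Yudin [10] concerns all functions with a Lipschitz gradient. Exponential lower bounds are also known for convex optimization with erroneous values [12], and for sampling from certain mixtures whose components cannot be evaluated separately [7]. These results concern other function classes. Our lower bounds use the familiar method of hiding a random set, as in [6]. The additional difficulty is to hide it with a single product while keeping all the functions positive and concave.

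Section 2 defines the model. Section 3 develops three tools, which Section 4 uses to construct the algorithms. Section 5 gives the examples behind the lower bounds, and Section 6 states what remains open.

## 2 The Problem in Decision Space

A decision-space algorithm knows $X$. It adaptively queries points $x\in X$ and receives $h(x)$ and $\nabla h(x)$. Computation between queries is unrestricted. A point $x\in X$ is *$\rho$-optimal* if $h(x)\ge\rho h^*$.

Define $N_s(n,\rho)$ as the least $N$ with the following property. For every convex body $X\subset\mathbb R^n$, some randomized algorithm makes at most $N$ queries and, for every objective with $s$ products, queries a $\rho$-optimal point with probability at least $2/3$. We write $s=\infty$ when the number of products is finite but unrestricted. A product can be split into equal parts, so

$$N_1(n,\rho)\le N_s(n,\rho)\le N_\infty(n,\rho). \tag{2.1}$$

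Let $|\cdot|$ be the Euclidean norm and $B$ its closed unit ball. An instance is *$\Lambda$-regular* if $X\subseteq B$ and $h$ has a representation in which every $\mathbf f_j$ is $\Lambda$-Lipschitz with values in $[1,\Lambda]$ on $X$. Restricting the definition above to these instances gives $N_s^\Lambda(n,\rho)$.

Following the use of geometric means in [13], put

$$F_0=\sqrt{\mathbf f_1},\qquad F_i=\sqrt{\mathbf f_{2i}\mathbf f_{2i+1}}\quad(1\le i\le s),\qquad F=(F_1,\dots,F_s).$$

Each $F_i$ is positive, concave and differentiable on $X$, and $h=\sum_{i=0}^sF_i^2$. For $\xi\in\mathbb R^s_+$, the function

$$g_\xi=\mathbf f_1+2\langle\xi,F\rangle-|\xi|^2=h-|F-\xi|^2 \tag{2.2}$$

is concave. Our algorithms have no access to the $F_i$ or the $g_\xi$ of the objective.

For a fixed $x\in X$, define the affine functions

$$\ell_i(x')=F_i(x)+\langle\nabla F_i(x),x'-x\rangle,\qquad a_x=\sum_{i=0}^sF_i(x)\,\ell_i.$$

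**Proposition 2.1.** *Let $x,x'\in X$.*

i) *If $x\in\theta x'+(1-\theta)X$ with $0\le\theta\le1$, then $F_i(x)\ge\theta F_i(x')$ for all $i$.*

ii) *We have*
$$\langle\nabla h(x),x'-x\rangle=2a_x(x')-2h(x),\qquad a_x(x')\ge\sum_{i=0}^sF_i(x)F_i(x')>0.$$

*Proof.* Part i) follows from concavity and positivity. For ii), differentiate $h=\sum F_i^2$ and use $\ell_i\ge F_i$ on $X$. □

## 3 Bases of the Algorithms

We use John's theorem repeatedly. Every convex body $K$ has affine coordinates in which $B\subseteq K\subseteq nB$, with $B$ its ellipsoid of maximal volume. We call the origin of these coordinates the *John centre*. For a centrally symmetric body, $n$ can be replaced by $\sqrt n$.

### 3.1 Cutting through centres of gravity

Let $\psi$ be differentiable and let $U\subseteq X$ be a convex body. The classical centre-of-gravity method (see [10]) is the following procedure.

**Procedure** $\mathrm{Cut}(\psi,U,k)$. Set $U_0=U$. For $j=0,\dots,k-1$, query the centre of gravity $x^j$ of $U_j$. Stop if $\nabla\psi(x^j)=0$. Otherwise set
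$$U_{j+1}=\{x\in U_j:\langle\nabla\psi(x^j),x-x^j\rangle\ge0\}.$$

Its usual analysis requires less than concavity.

**Proposition 3.1.** *Let $w\in U$, $0<\eta<1$ and $\beta\in\mathbb R$. Suppose that*
$$\langle\nabla\psi(x),x'-x\rangle>0$$
*whenever $x\in U$, $\psi(x)<\beta$ and $x'\in(1-\eta)w+\eta U$. If $k\ge2.2\,n\ln(1/\eta)$, then the procedure queries a point with $\psi\ge\beta$.*

*Proof.* Otherwise no queried gradient vanishes, and $U_k$ contains $(1-\eta)w+\eta U$. By Grünbaum's theorem [8], a halfspace whose boundary passes through the centre of gravity contains at most a fraction $1-1/\mathrm e$ of the volume. Hence $\eta^n\le(1-1/\mathrm e)^k$, contrary to the choice of $k$. □

If $\psi$ is concave, take $w$ to be its maximizer on $U$. The proposition then gives error at most $\eta(\max_U\psi-\min_U\psi)$ after $\lceil 2.2\,n\ln\frac1\eta\rceil$ queries.

**Remark 3.2.** Suppose that $s$ is fixed and that $\mathbf f_1,F_1,\dots,F_s$ can be queried separately. The usual grid argument, in the spirit of [14], then applies. Find numbers $m_i\in[\frac12\max_X F_i,\max_X F_i]$, and cover $\prod_i[0,2m_i]$ by a grid with steps at most $m_i\sqrt{\varepsilon/(2s)}$. Since $m_i^2\le h^*$, some grid point $\xi$ satisfies $g_\xi(x^*)\ge(1-\varepsilon/2)h^*$. Also $g_\xi\le h$, and the oscillation of $g_\xi$ is $O(h^*)$. Maximizing each $g_\xi$ by the procedure therefore finds a $(1-\varepsilon)$-optimal point with $O(n\varepsilon^{-s/2}\ln\frac1\varepsilon)$ queries.

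### 3.2 Covering a convex body

Near the boundary of $X$, the functions $F_i$ can be arbitrarily steep. We therefore need a covering adapted to that boundary. The metric in the next proof is of the type used for polynomial meshes by Dai and Prymak [4]. The count uses Dudley's idea [5] of tracking a point together with a normal vector.

**Proposition 3.3.** *Let $K$ be a convex body with John centre $o$, let $0<\delta\le1/2$, and put $K_\delta=\delta o+(1-\delta)K$. Then $K_\delta$ is the union of at most $C_n(\delta^{-1}\ln\delta^{-1})^{n/2}$ convex bodies $U$ such that*

$$(\ell(x)-\ell(w))^2\le\delta\,\ell(w)\ell(o) \tag{3.1}$$

*for all $x,w\in U$ and all affine functions $\ell$ that are nonnegative on $K$.*

*Proof.* Assume that $o=0$ and $B\subseteq K\subseteq nB$. It suffices to consider the family $\mathcal A$ of affine functions that are nonnegative on $K$ and have $\ell(0)=1$. These satisfy $|\nabla\ell|\le1$, and $\delta\le\ell\le n+1$ on $K_\delta$. Define the continuous metric

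$$d(x,x')=\sup_{\ell\in\mathcal A}\left|\sqrt{\ell(x)}-\sqrt{\ell(x')}\right|.$$

By [11, Chapter 2], $K$ has a self-concordant barrier $b$ with parameter $\nu=O(n)$. We use two standard properties at each interior point $x$:

- $x+v\in K$ whenever $v^T\nabla^2b(x)v\le1$;
- $\langle\nabla b(x),x'-x\rangle\le\nu$ for all $x'\in K$.

The first gives $v^T\nabla^2b(x)v\ge\langle\nabla\ell,v\rangle^2/\ell(x)^2$ for every $v$ and every $\ell\in\mathcal A$. Put

$$\Phi(x)=\int_0^{1/2}b((1-t)x)\,dt.$$

For $x\in K_\delta$, the ball of radius $\max\{t,\delta\}$ about $(1-t)x$ lies in $K$. The second property therefore gives

$$|\nabla\Phi(x)|\le\int_0^{1/2}\frac{\nu\,dt}{\max\{t,\delta\}}\le J:=\nu(1+\ln\delta^{-1}).$$

Since $\ell((1-t)x)\le\ell(x)+t$, we also have

$$v^T\nabla^2\Phi(x)v\ge\frac{\langle\nabla\ell,v\rangle^2}4\int_0^{1/2}\frac{dt}{(\ell(x)+t)^2}
=\frac{\langle\nabla\ell,v\rangle^2}{4\ell(x)(2\ell(x)+1)}
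\ge\frac{\langle\nabla\sqrt\ell(x),v\rangle^2}{2n+3}.$$

Integration along a segment and the Cauchy–Schwarz inequality yield

$$\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle\ge\frac{d(x,x')^2}{2n+3}\qquad(x,x'\in K_\delta).$$

The map $\Psi(x)=J^{1/2}x+J^{-1/2}\nabla\Phi(x)$ thus sends $K_\delta$ into $(n+1)J^{1/2}B$ and satisfies
$$|\Psi(x)-\Psi(x')|^2\ge\frac{2\,d(x,x')^2}{2n+3}.$$
Comparing Euclidean volumes shows that a subset of $K_\delta$ with pairwise $d$-distances at least $\sqrt\delta/6$ has $O_n((J/\delta)^{n/2})$ points.

Take a maximal such subset. The closed $d$-balls in $K_\delta$ of radius $\sqrt\delta/6$ about its points cover $K_\delta$. Each has nonempty interior. Each is convex, because it is defined by confining every $\ell(x)$ to an interval. If $x,w$ lie in one ball, then $d(x,w)\le\sqrt\delta/3$, and hence

$$|\ell(x)-\ell(w)|\le\frac{\sqrt\delta}3\left(2\sqrt{\ell(w)}+\frac{\sqrt\delta}3\right)\le\sqrt{\delta\,\ell(w)}.\qquad\square$$

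**Remark 3.4.** For each of these bodies $U$, the symmetric body $E=\frac12(U-U)$ satisfies $w+E\subseteq K$ for every $w\in U$. Indeed, $\ell(w)\ge\delta\ell(o)$, so (3.1) gives $|\ell(x)-\ell(w)|\le\ell(w)$ on $U$. Thus $\ell(w+\frac12(x-x'))\ge0$ for all $x,x'\in U$ and all affine $\ell\ge0$ on $K$.

### 3.3 Flat directions of a proximal envelope

In this subsection the instance is $\Lambda$-regular. Then $F$ maps $X$ into $[1,\Lambda]^s$ and is Lipschitz with constant $L=s\Lambda^2$. Applying (2.2) with $\xi=F(x)$ gives

$$h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+L^2|x'-x|^2.$$

For $w\in\mathbb R^n$, the function $\psi_w(x)=h(x)-2L^2|x-w|^2$ is therefore strongly concave. Let $x(w)$ be its unique maximizer on $X$, which depends continuously on $w$. Put

$$H(w)=\max_X\psi_w,\qquad e(w)=h^*-H(w),\qquad\zeta(w)=F(x(w)).$$

The proximal envelope $H$ can be evaluated to any accuracy by Procedure Cut, using only queries to $h$. We have $e\ge0$, $e(x^*)=0$, and

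$$2L^2\operatorname{dist}(w,X)^2\le e(w)\le2L^2\operatorname{dist}(w,X)^2+\Lambda+s\Lambda^2. \tag{3.2}$$

Moreover, $\sqrt e$ is $\sqrt2L$-Lipschitz, because it is the minimum over $x\in X$ of the functions $(h^*-h(x)+2L^2|x-w|^2)^{1/2}$.

For $\xi\in[1,\Lambda]^s$, define

$$D_\xi(w)=\min_{x\in X}\{h^*-g_\xi(x)+2L^2|x-w|^2\}.$$

This function is convex, since the expression minimized is jointly convex. It satisfies

$$e+\tfrac12|\xi-\zeta|^2\le D_\xi\le e+|\xi-\zeta|^2. \tag{3.3}$$

For the upper bound, take $x=x(w)$. For the lower bound, strong concavity gives
$$\psi_w(x)\le H(w)-L^2|x-x(w)|^2\le H(w)-|F(x)-\zeta(w)|^2.$$
The expression minimized is therefore at least $e(w)+|F(x)-\zeta(w)|^2+|F(x)-\xi|^2$, which implies the claim.

The next result says that, wherever $e$ is small, it varies slowly along a subspace of codimension at most $s$.

**Proposition 3.5.** *Let $E=-E$ be a convex body, and suppose that $e\le\sigma$ on $w+E$, where $\sigma>0$. There is a subspace $V$ of codimension at most $s$ such that*

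$$|e(w+v)-e(w)|\le24n\kappa\sigma\qquad\text{for all }0<\kappa\le1/n,\ v\in\kappa(E\cap V).$$

*Proof.* We may assume $s<n$. Put $\xi=\zeta(w)$ and

$$T=\{v:D_\xi(w+v)\le3\sigma,\ D_\xi(w-v)\le3\sigma\}.$$

This is a symmetric convex body, by (3.2), (3.3) and $D_\xi(w)=e(w)\le\sigma$.

Consider any subspace of dimension $s+1$. By the Borsuk–Ulam theorem, it contains a point $v\in\partial E$ with $\zeta(w+v)=\zeta(w-v)$. Call this common value $\xi'$. Then $D_{\xi'}(w\pm v)\le\sigma$, so $D_{\xi'}(w)\le\sigma$ by convexity. Now (3.3) gives first $|\xi'-\xi|^2\le2\sigma$ and then $D_\xi(w\pm v)\le3\sigma$. Thus every subspace of dimension $s+1$ meets $T\cap\partial E$.

Choose linear coordinates with $B\subseteq E\subseteq\sqrt nB$, and a centred ellipsoid $T_0$ with $T_0\subseteq T\subseteq\sqrt nT_0$. At most $s$ semiaxes of $T_0$ are shorter than $n^{-1/2}$, since the span of $s+1$ such axes would miss $T\cap\partial E$. Let $V$ be the span of the remaining axes. Then $n^{-1}(E\cap V)\subseteq T$.

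Let $v\in\kappa(E\cap V)$ and $\lambda=n\kappa\le 1$, so that $v/\lambda\in T$. Convexity gives
$$e(w+v)\le D_\xi(w+v)\le e(w)+3\lambda\sigma.$$
For the reverse estimate, put $\xi''=\zeta(w+v)$. Since $v\in T$, (3.3) gives $|\xi''-\xi|^2\le6\sigma$. Hence, on $w+T$,
$$D_{\xi''}\le e+2|\xi-\zeta|^2+12\sigma\le4D_\xi+12\sigma\le24\sigma.$$
The point $w$ is a convex combination of $w+v$ and $w-v/\lambda$, with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. Therefore
$$e(w)\le D_{\xi''}(w)\le e(w+v)+24\lambda\sigma.\qquad\square$$

## 4 The Decision-Space Algorithms

### 4.1 A prescribed fraction of the maximum

The first algorithm applies gradient cuts to the nonconcave function $h$ inside a smaller copy of $X$. A related restriction of the search region is used for non-monotone submodular maximization in [3].

**Algorithm 1** (input $0<\theta<1$).

- *Step 1.* Draw $\lceil2(1-\theta)^{-n}\rceil$ points independently and uniformly from $X$.
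- *Step 2.* For each drawn point $z$, query $z$ and run $\mathrm{Cut}(h,\frac12(z+X),2n)$.
- *Step 3.* Return the best queried point.

**Theorem 4.1.** *For any number of products, Algorithm 1 finds a $\max\{\theta^2,\theta/8\}$-optimal point with probability at least $2/3$. Consequently,*
$$N_\infty(n,\rho)\le9n(1-\rho)^{-16n}\qquad(0<\rho<1).$$
*If $z$ is the centre of gravity of $X$, the single run $\mathrm{Cut}(h,\frac12(z+X),2n)$ finds a $1/(8n+8)$-optimal point.*

*Proof.* The set $\theta x^*+(1-\theta)X$ has relative volume $(1-\theta)^n$ in $X$. Some drawn point $z$ belongs to it with probability at least $1-\mathrm e^{-2}$. Fix such a point. Proposition 2.1(i) gives $h(z)\ge\theta^2h^*$.

Put $U=\frac12(z+X)$ and $w=\frac12(z+x^*)$. For $x\in U$ and $x'\in\frac12(w+U)$, the same proposition gives
$$F_i(x)\ge\tfrac\theta2F_i(x^*),\qquad F_i(x')\ge\tfrac14F_i(x^*).$$
By Proposition 2.1(ii),
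$$\langle\nabla h(x),x'-x\rangle\ge2\left(\tfrac\theta8h^*-h(x)\right).$$
Proposition 3.1 applies with $\eta=1/2$ and $\beta=\theta h^*/8$, and proves the first assertion.

The algorithm makes at most $9n(1-\theta)^{-n}$ queries. If $\rho\le1/16$, take $\theta=8\rho$, so that $1-\theta\ge \mathrm e^{-16\rho}\ge(1-\rho)^{16}$. Otherwise take $\theta=\sqrt\rho$, so that $1-\theta\ge(1-\rho)/2\ge(1-\rho)^{16}$.

Finally, the centre of gravity $z$ satisfies the classical inclusion $z-X\subseteq n(X-z)$. Hence $z\in\theta x^*+(1-\theta)X$ for $\theta=1/(n+1)$, and the argument above applies. □

### 4.2 Small relative error

**Algorithm 2** (input $0<\varepsilon\le1/2$).

- *Step 1.* Put $\delta=\varepsilon/4$ and apply Proposition 3.3 to $K=X$.
- *Step 2.* Run $\mathrm{Cut}(h,U,\lceil2.2n\ln\frac1\delta\rceil)$ for every body $U$ of the covering.
- *Step 3.* Return the best queried point.

**Theorem 4.2.** *For any number of products, Algorithm 2 finds a $(1-\varepsilon)$-optimal point with at most $C_n\varepsilon^{-n/2}(\ln\frac1\varepsilon)^{n/2+1}$ queries.*

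*Proof.* The query bound follows from Proposition 3.3. Let $U$ be a body of the covering that contains $w=(1-\delta)x^*+\delta o$, and let $x\in U$. The tangent functions $\ell_i$ at $x$ are positive on $X$. By (3.1),

$$\begin{aligned}
2\ell_i(x)\ell_i(w)-\ell_i(x)^2&=\ell_i(w)^2-(\ell_i(x)-\ell_i(w))^2\\
&\ge\ell_i(w)\,(\ell_i(w)-\delta\ell_i(o))\\
&\ge(1-\delta)^2F_i(x^*)^2.
\end{aligned}$$

Summation gives $2a_x(w)\ge h(x)+(1-\delta)^2h^*$. Since $a_x$ is affine and positive on $X$, every $x'\in(1-\delta)w+\delta U$ satisfies

$$\langle\nabla h(x),x'-x\rangle\ge2(1-\delta)a_x(w)-2h(x)\ge(1-\delta)^3h^*-(1+\delta)h(x).$$

The last expression is positive if $h(x)<(1-4\delta)h^*$. Proposition 3.1 with $\eta=\delta$ completes the proof. □

### 4.3 Regular instances

In this subsection, all constants may depend on $n,s,\Lambda$. We need the following consequence of the net theorem of Haussler and Welzl [9]. For a convex body $K$ and $0<\beta\le1/2$, there is a set of $O(\beta^{-1}\ln\beta^{-1})$ points of $K$ that meets every convex body in $K$ of relative volume at least $\beta$. We call it a *$\beta$-net*. It exists because ellipsoids have finite VC dimension, and every convex body contains an ellipsoid with at least a fraction $n^{-n}$ of its volume.

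The algorithm guesses an objective consistent with the answers received so far. The guess need not have the correct factors. It serves only to select the next queries, and objects associated with it carry a tilde.

**Algorithm 3** (input $s$, $\Lambda$ and $0<\varepsilon\le1/2$).

**Initialization step.** Set $\tau=\tau_0=2(\Lambda+s\Lambda^2)$.

**Iteration.** While $\tau>\varepsilon/2$, perform the following steps.

- *Step 1.* Choose a $\Lambda$-regular objective $\tilde h$ with $s$ products, together with such a representation, that agrees with all previous answers. Choose $O(\tau^{-s/2})$ points $\xi\in[1,\Lambda]^s$ whose balls of radius $\sqrt\tau$ cover that cube. Put $\delta=\frac12\sqrt{\tau/\tau_0}$.
- *Step 2.* For each $\xi$ such that $S_\xi=\{\tilde D_\xi\le3\tau\}$ has interior points, dilate $S_\xi$ by $1/(1-\delta)$ about its John centre to obtain $K^\xi$. Cover $S_\xi$ by the bodies $U$ given by Proposition 3.3 for $K^\xi$.
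- *Step 3.* For each $U$, put $E=\frac12(U-U)$ and choose a $c_0\delta^{2s}$-net in $U+E$, with $c_0$ as specified below. At each net point $q$, use Procedure Cut to compute the true $H(q)$ with error at most $\tau/32$.
- *Step 4.* Replace $\tau$ by $\tau/2$.

**Final step.** Let $w$ maximize any $\Lambda$-regular objective with $s$ products that agrees with all answers. Use Procedure Cut to return a point that maximizes the true $\psi_w$ within $\varepsilon/2$.

**Lemma 4.3.** *If the constant $c_0>0$ is small enough, the following holds initially and after every iteration. For any two $\Lambda$-regular objectives $h_1,h_2$ with $s$ products that agree with all answers,*

$$e_2\le\max\{2e_1,\tau\}\quad\text{on }\mathbb R^n. \tag{4.1}$$

*Proof.* Initially (3.2) gives $e_2\le e_1+\tau_0/2$, which implies (4.1). Suppose that the assertion holds at the start of an iteration with parameter $\tau$. Let $h_1,h_2$ agree with all answers through the end of that iteration, and put $W=\{\tilde e\le\tau\}$. We first show that

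$$|H_1-H_2|\le\tau/8\quad\text{on }W. \tag{4.2}$$

Let $w\in W$. By (3.3), one of the chosen points $\xi$ has $\tilde D_\xi(w)\le2\tau$. Thus $S_\xi$ has interior points, and $w$ lies in one of its bodies $U$. Remark 3.4 gives $w+E\subseteq K^\xi$.

By (3.2) and (3.3), all the sets $S_\xi$ lie in a ball of constant radius. Every point of $K^\xi$ is therefore within $O(\sqrt\tau)$ of $S_\xi$. Since $\sqrt{\tilde e}$ is Lipschitz, $\tilde e=O(\tau)$ on $K^\xi$. The induction hypothesis, applied to $\tilde h$ and each $h_i$, gives
$$e_1,e_2\le C_1\tau\quad\text{on }w+E,$$
where $C_1$ does not depend on $c_0$.

Apply Proposition 3.5 to both objectives, and let $V$ be the intersection of the two subspaces. Its codimension is at most $2s$. For $0<\kappa\le1/n$, consider

$$Q=w+\kappa(E\cap V)+\kappa\delta E\subseteq w+E.$$

A displacement from $w$ in $\kappa(E\cap V)$ changes each $e_i$ by $O(\kappa\tau)$, by Proposition 3.5. A further displacement in $\kappa\delta E$ has length $O(\kappa\sqrt\tau)$. It also changes $e_i$ by $O(\kappa\tau)$, because $\sqrt{e_i}$ is Lipschitz and $e_i\le C_1\tau$ at both endpoints. Fix the constant $\kappa$ so small that

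$$|H_i(q)-H_i(w)|\le\tau/32\qquad(q\in Q,\ i=1,2).$$

In coordinates with $B\subseteq E\subseteq\sqrt nB$, the set $Q-w$ contains $\kappa(B\cap V)+\kappa\delta(B\cap V^\perp)$, while $U+E\subseteq w+3E$. Hence $Q$ has relative volume at least $c_0\delta^{2s}$ in $U+E$ for some constant $0<c_0\le1$. This is the constant used in Step 3.

It follows that $Q$ contains a net point $q$. The computation at $q$ received the same answers for both objectives, so $|H_1(q)-H_2(q)|\le\tau/16$. This proves (4.2).

A maximizer of $h_i$ has $e_i=0$, so it belongs to $W$ by the induction hypothesis. Thus (4.2) gives $|h_1^*-h_2^*|\le\tau/8$. On $W$ we obtain
$$e_2\le e_1+\tau/4\le\max\{2e_1,\tau/2\}.$$
Outside $W$ we have $\tau<\tilde e\le\max\{2e_1,\tau\}$, so $2e_1>\tau$. The induction hypothesis then gives $e_2\le2e_1$. Hence (4.1) holds with $\tau/2$ in place of $\tau$. □

**Theorem 4.4.** *On a $\Lambda$-regular instance with $s$ products, Algorithm 3 finds a $(1-\varepsilon)$-optimal point with*
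$$O\!\left(\varepsilon^{-(n+6s)/4}\left(\ln\tfrac1\varepsilon\right)^{n/2+2}\right)$$
*queries. The constant depends only on $n,s,\Lambda$.*

*Proof.* The true objective always agrees with the answers, so the required guesses exist. In the final step, Lemma 4.3 gives $e(w)\le\varepsilon/2$. The returned point $x$ therefore satisfies
$$h(x)\ge\psi_w(x)\ge h^*-\varepsilon\ge(1-\varepsilon)h^*,$$
because $h^*\ge1$.

Write $r=\ln(2\tau_0/\tau)$. An iteration uses $O(\tau^{-s/2})$ points $\xi$, with $O(\tau^{-n/4}r^{n/2})$ bodies for each. Every body has $O(\tau^{-s}r)$ net points. These lie in a ball of constant radius, so each costs $O(r)$ queries. Multiplying these numbers and summing over the geometric sequence of values of $\tau$ gives the bound. □

## 5 Worst-Case Examples

All three examples use the following standard argument. It remains valid if a query reveals the germ of $h$ at the query point.

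**Lemma 5.1.** *Let $h_0$ be a fixed function, $h_\omega$ a random objective, and $Z_\omega\subseteq X$ a random set that contains all $\rho$-optimal points of $h_\omega$. Suppose that $h_\omega=h_0$ near every point of $X\setminus Z_\omega$, and that $\Pr(x\in Z_\omega)\le p$ for every $x\in X$. An algorithm that succeeds on every $h_\omega$ with probability at least $2/3$ needs at least $2/(3p)$ queries.*

*Proof.* Fix the random choices of an algorithm with $N$ queries and run it on $h_0$. With probability at least $1-Np$, none of these queries lies in $Z_\omega$. In that event the run on $h_\omega$ is identical, and it fails. Now average over the algorithm's choices. □

**Example 5.2** (one product on a simplex). Let
$$X=\Big\{x\ge0:\sum_ix_i\le n\Big\},\qquad k=\lfloor\rho n/32\rfloor,$$
and suppose first that $k\ge1$. For a uniformly random $k$-element set $S\subseteq\{1,\dots,n\}$, put

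$$G(x)=\frac1n\sum_{i=1}^n\ln(1+x_i),\qquad G_S(x)=\frac1k\sum_{i\in S}\ln(1+x_i),\qquad\gamma=\frac k{16n}.$$

Define $\chi(t)=\mathrm e^{2t}$ for $t\le1$ and $\chi(t)=\mathrm e^2(2t-1)$ for $t\ge1$. This function is convex and differentiable, with $0<\chi'<16$. Set

$$\mathbf f_1=1+G-\gamma\chi(G_S),\qquad\mathbf f_2=\mathbf f_3=\sqrt\gamma\,\exp G_S.$$

The last two functions are positive multiples of a geometric mean, so they are concave.

Since $\chi$ is the supremum of its tangents, $\mathbf f_1$ is an infimum of functions $\mathrm{const}+G-\gamma\sigma G_S$ with $0<\sigma<16$. In each of these, every $\ln(1+x_i)$ has a nonnegative coefficient. Hence $\mathbf f_1$ is concave on $\{x:x_i>-1\text{ for all }i\}$. On $X$ we have
$$\gamma\chi(G_S)\le\gamma(1+16G_S)\le\gamma+G,$$
so $\mathbf f_1\ge1-\gamma>0$.

Outside $Z_S=\{x\in X:G_S(x)\ge1\}$, the product cancels the term containing $\chi$. There the objective equals $1+G\le1+\ln2<2$, whatever $S$ is. At the point with coordinates $n/k$ on $S$ and zero elsewhere, the objective is at least
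$$\gamma(n/k)^2=\frac n{16k}\ge\frac2\rho.$$
Thus every $\rho$-optimal point lies in $Z_S$. For fixed $x\in X$, the inequalities of Markov and Maclaurin give

$$\Pr(x\in Z_S)\le \mathrm e^{-k}\,\mathbb E\prod_{i\in S}(1+x_i)\le \mathrm e^{-k}\Big(\frac1n\sum_i(1+x_i)\Big)^k\le(2/\mathrm e)^k.$$

By Lemma 5.1,

$$N_1(n,\rho)\ge\tfrac23(\mathrm e/2)^k\ge\tfrac13\exp(\rho n/110). \tag{5.1}$$

These inequalities also hold for $k=0$, since at least one query is required.

**Example 5.3** (one product on a ball). Let $X=B$, $0<\varepsilon\le1/28$ and $\eta=14\varepsilon$. Define

$$q(t)=\begin{cases}t^2/(4\eta),&0<t\le2\eta,\\ t-\eta,&t\ge2\eta.\end{cases}$$

The function $\sqrt q$ is concave and differentiable: its two pieces are concave, and their values and slopes agree at $2\eta$. For a uniformly random unit vector $u$, take

$$\mathbf f_1(x)=2+\langle u,x\rangle,\qquad\mathbf f_2(x)=\mathbf f_3(x)=\sqrt{q(1+\eta-\langle u,x\rangle)}.$$

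All three functions are positive on $X$. With $t_+=\max\{t,0\}$, the objective is

$$h_u(x)=3+\frac{(\langle u,x\rangle-1+\eta)_+^2}{4\eta}.$$

Since $(1-\varepsilon)(3+\eta/4)>3$, every $(1-\varepsilon)$-optimal point lies in $Z_u=\{x\in B:\langle u,x\rangle\ge1-\eta\}$. Outside this set $h_u=3$.

A spherical cap of angular radius $\alpha\le\pi/2$ has relative area at most $\frac12\sin^{n-1}\alpha$, by comparison with the hemisphere on the same base. Hence $\Pr(x\in Z_u)\le\frac12(2\eta)^{(n-1)/2}$ for every $x\in B$. Lemma 5.1 gives

$$N_1(n,1-\varepsilon)\ge(28\varepsilon)^{-(n-1)/2}. \tag{5.2}$$

For $\varepsilon>1/28$ this inequality is trivial.

**Example 5.4** (regular data). Let $X=B$ and $n\ge s+2$. Put $\eta=10\sqrt{s\varepsilon}$, and assume $\eta\le1/2$. Fix a unit vector $t^0\in\mathbb R^s$ and define

$$\phi(t)=\frac{(\eta^2-|t-t^0|^2)_+^2}{4\eta^2}.$$

This function has a Lipschitz gradient, with $|\nabla\phi|\le\eta$ and $\nabla^2\phi\preceq2I$ almost everywhere. Let $A$ consist of the first $s$ rows of a uniformly random orthogonal matrix. Writing $t=Ax$, set

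$$\mathbf f_{2i}=\mathbf f_{2i+1}=2+t_i,\qquad\mathbf f_1=9s+1+\phi(t)-\sum_{i=1}^s(2+t_i)^2.$$

These functions are concave, and the instance is $10s$-regular. The objective is $9s+1+\phi(Ax)$, with maximum $9s+1+25s\varepsilon$. Every $(1-\varepsilon)$-optimal point therefore lies in $Z_A=\{x\in B:|Ax-t^0|\le\eta\}$, and the objective is constant outside this set.

If $x\in Z_A$, then $|x|\ge1-\eta$, so $z=Ax/|x|$ satisfies $|z-t^0|\le2\eta$. For fixed $x\neq 0$, the vector $z$ has density proportional to $(1-|z|^2)^{(n-s-2)/2}$ on the unit ball of $\mathbb R^s$. On the indicated region, $1-|z|^2\le4\eta$. Thus $\Pr(x\in Z_A)=O(\eta^{s+(n-s-2)/2})$, and

$$N_s^\Lambda(n,1-\varepsilon)\ge c\,\varepsilon^{-(n+s-2)/4}\qquad(\Lambda\ge10s). \tag{5.3}$$

After decreasing $c=c(n,s)$, this holds for all $0<\varepsilon\le1/2$.

We can now collect the bounds.

**Theorem 5.5.** *Let $n\ge2$.*

i) *For $1\le s\le\infty$ and $0<\rho<1$, the inequalities (1.1) hold. Consequently, for $81n^2\le N\le2^n$, the best fraction of the maximum that $N$ queries can guarantee with probability $2/3$ is $\Theta(\ln N/n)$, with absolute constants.*

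ii) *For $1\le s\le\infty$ and $0<\varepsilon\le1/2$, the inequalities (1.2) hold.*

iii) *For $1\le s\le n-2$, $\Lambda\ge10s$ and $0<\varepsilon\le1/2$, the inequalities (1.3) hold.*

*Proof.* The upper bounds are Theorems 4.1, 4.2 and 4.4. In view of (2.1), the lower bounds in ii) and iii) are (5.2) and (5.3).

For i), put $\varepsilon=1-\rho$. If $\varepsilon\le1/784$, then $28\varepsilon\le\sqrt\varepsilon$, and (5.2) gives the lower bound $\varepsilon^{-(n-1)/4}\ge\varepsilon^{-n/8}$. Otherwise $\ln\frac1{1-\rho}\le7\rho$, and (5.1) gives the required bound.

Finally, (5.1) shows that $N$ queries can guarantee only $\rho\le110\ln(3N)/n$. Conversely, choose $\rho$ with $(1-\rho)^{-16n}=\sqrt N$. Theorem 4.1 then uses at most $9n\sqrt N\le N$ queries, and this $\rho$ is of order $\ln N/n$. □

**Remark 5.6.** For products of a fixed number $m\ge2$ of positive concave factors, the best fraction in Theorem 5.5(i) becomes $\Theta_m((\ln N/n)^{m-1})$.

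For the algorithm, write $h=\sum F_i^m$ using $m$th roots. Concavity gives
$$\tfrac1m\langle\nabla h(x),x'-x\rangle\ge\sum_iF_i(x)^{m-1}F_i(x')-h(x),$$
so the proof of Theorem 4.1 gives the fraction $\frac14(\theta/2)^{m-1}$.

For the converse, use $m$ equal factors $\gamma^{1/m}\exp G_S$ in Example 5.2. Take $\gamma=k/(m\mathrm e^mn)$, and let $\chi$ be $\mathrm e^{mt}$ continued by its tangent beyond $t=1$. The maximum is at least $(n/k)^{m-1}/(m\mathrm e^m)$, while reaching the value $2$ still requires $\frac23(\mathrm e/2)^k$ queries. Choose the least $k$ for which this number exceeds $N$. If $k>n$, then $\ln N$ is of order $n$ and the converse is trivial.

## 6 Conclusions

When only the objective can be queried, and only at feasible points, the optimal approximation ratio for $(\mathrm{MP}_X)$ is of order $n/\ln N$ for $81n^2\le N\le2^n$. One product already forces this ratio, and further products do not worsen its order. The savings from the outcome space anticipated in [13] are therefore exponential in the worst case, and no decision-space algorithm can recover them.

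Our bounds for small relative error do not determine the exact exponents. The gap is $1/2$ in (1.2) and $(5s+2)/4$ in (1.3). We have also counted only queries. In particular, we do not know whether the consistent guesses in Algorithm 3 can be replaced by an efficient computation.
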